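# Principal Minors Determine a Symmetric Matrix up to Signs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Two symmetric matrices have the same principal minors exactly when they are conjugate by a diagonal matrix of signs. This theorem settles the identifiability of a symmetric determinantal point process, and it is usually proved by studying the cycles of a graph attached to the kernel.

We make two contributions. First, we prove the theorem over every field by a short induction that rests on one elementary determinant identity. The proof uses no graphs and needs no separate treatment of sparse, singular or block diagonal matrices. Second, we give brief derivations of the accompanying results on canonical forms and on reconstructing a matrix from its principal minors.

## 1 Introduction

At the start of a paper on determinantal point processes, Marco Stevens asks

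> "to what extent is the correlation kernel $K$ unique?" (Stevens [2021])

On a finite ground set, the inclusion probabilities of the process are the principal minors of its kernel. For symmetric kernels the answer is that we may change the signs of some rows and of the corresponding columns, and nothing else. This is the main result of Rising [2013, Theorem 4.2.14], obtained there jointly with Kulesza and Taskar; see also Kulesza [2012, Theorem 4.1] and Rising et al. [2015]. It goes back to Engel and Schneider [1980], and Stevens [2021] proves it for kernels on an arbitrary set with values in an arbitrary field.

The earlier proofs that we know follow two routes. The first is taken by Engel and Schneider [1980], Rising [2013] and Stevens [2021]. It forms the graph of nonzero entries and expands the determinant of a chordless cycle to recover the product of the entries along it. It then passes from chordless cycles to all cycles, and builds the signs along paths in each connected component.

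The second route is due to Hartfiel and Loewy [1984], who add $n$ indeterminates to the diagonal and invert the matrix. Al Ahmadieh [2023] obtains the theorem from a more general classification along these lines. The tools there include identities for the adjugate, the nonvanishing of its entries for an irreducible matrix, and the factorization of the determinant.

Our proof dispenses with the cycles, the adjugate and the decomposition into components. We fold the last column of the matrix into the remaining block as a rank one term with an indeterminate coefficient $t$. Induction gives a sign matrix for the smaller problem. A sign cannot depend on $t$, so the same sign matrix works for both the block and the column.

The determinant identity that we use is a form of Schur's classical formula. The idea of introducing an indeterminate before pivoting belongs to Hartfiel and Loewy [1984], and the action of such operations on principal minors is studied in Holtz and Sturmfels [2007]. We claim only the induction as new, as we have not found it in the literature.

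In Section 2, we fix notation and look at a small example. In Section 3, we prove the theorem; the entire argument is Lemma 3.1 and Theorem 3.2. In Section 4, we treat reconstruction, and in Section 5 we list some questions.

## 2 Notation and Terminology

### 2.1 Matrices

Let $[n]=\{1,\dots,n\}$. For an $n\times n$ matrix $\boldsymbol H$ and $\alpha\subseteq[n]$, the principal submatrix indexed by $\alpha$ is $\boldsymbol H_\alpha$, and $\det(\boldsymbol H_\emptyset)=1$. Similarly, $\vec u_\alpha$ is the subvector of a column vector $\vec u$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. Such a matrix is its own inverse.

Following Rising [2013], we call $\boldsymbol H$ and $\boldsymbol K$

- *determinantally equivalent*, written $\boldsymbol H\overset{\det}{\equiv}\boldsymbol K$, if $\det(\boldsymbol H_\alpha)=\det(\boldsymbol K_\alpha)$ for every $\alpha\subseteq[n]$;
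- *$\boldsymbol D$-similar*, written $\boldsymbol H\overset{D}{\sim}\boldsymbol K$, if $\boldsymbol H=\boldsymbol D\boldsymbol K\boldsymbol D$ for some sign matrix $\boldsymbol D$.

For a field $\mathbb F$, we write $\mathbb F(t)$ for the field of rational functions in an indeterminate $t$.

### 2.2 Example: From Three Dimensions to Two

The principal minors of a symmetric $2\times2$ matrix give its diagonal and the square of its off-diagonal entry. For a symmetric $3\times3$ matrix, they give the diagonal, the squares $h_{ij}^2$, and the quantity $2h_{12}h_{13}h_{23}$. It is customary to read the last of these as a product around a triangle. We read it as the middle coefficient of

$$(h_{12}+t\,h_{13}h_{23})^2=h_{12}^2+2t\,h_{12}h_{13}h_{23}+t^2h_{13}^2h_{23}^2 .$$

Thus the polynomial $h_{12}+t\,h_{13}h_{23}$ is known up to a single sign, shared by its two coefficients. It behaves like the off-diagonal entry of a $2\times2$ matrix over $\mathbb F(t)$. The same reduction works in every dimension.

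## 3 The Theory of D-Similarity

### 3.1 A Preliminary Identity

We first express the principal minors of the folded matrix in terms of those of the original.

**Lemma 3.1.** *Let*

$$\boldsymbol H=\begin{bmatrix}\boldsymbol A&\vec u\\ \vec u^{\,T}&a\end{bmatrix}$$

*be an $n\times n$ matrix over a field, with $a$ a scalar. For every $\alpha\subseteq[n-1]$,*

$$\det\big([\boldsymbol A+t\,\vec u\vec u^{\,T}]_\alpha\big)=(1+ta)\det(\boldsymbol H_\alpha)-t\det(\boldsymbol H_{\alpha\cup\{n\}}).$$

*Proof.* Both sides equal

$$\det\begin{bmatrix}\boldsymbol A_\alpha&\vec u_\alpha\\ -t\,\vec u_\alpha^{\,T}&1\end{bmatrix}.$$

For the left side, subtract multiples of the last row to clear the entries above the $1$. For the right side, use linearity in the last row, which is $(1+ta)\,(\vec 0^{\,T},1)-t\,(\vec u_\alpha^{\,T},a)$. □

### 3.2 D-Similarity and Determinantal Equivalence

The main theorem now follows by comparing coefficients.

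**Theorem 3.2.** *Let $\boldsymbol H$ and $\boldsymbol K$ be symmetric $n\times n$ matrices over a field $\mathbb F$. Then $\boldsymbol H\overset{\det}{\equiv}\boldsymbol K$ if and only if $\boldsymbol H\overset{D}{\sim}\boldsymbol K$.*

*Proof.* If $\boldsymbol H=\boldsymbol D\boldsymbol K\boldsymbol D$, then $\det(\boldsymbol H_\alpha)=\det(\boldsymbol D_\alpha)^2\det(\boldsymbol K_\alpha)=\det(\boldsymbol K_\alpha)$.

We prove the converse by induction on $n$, for all fields at once. The minors of order one show that the diagonals agree. This settles $n=1$, and for $n>1$ it lets us write

$$\boldsymbol H=\begin{bmatrix}\boldsymbol A&\vec u\\ \vec u^{\,T}&a\end{bmatrix},\qquad \boldsymbol K=\begin{bmatrix}\boldsymbol B&\vec v\\ \vec v^{\,T}&a\end{bmatrix}.$$

By Lemma 3.1, the symmetric matrices $\boldsymbol A+t\,\vec u\vec u^{\,T}$ and $\boldsymbol B+t\,\vec v\vec v^{\,T}$ over $\mathbb F(t)$ are determinantally equivalent. By induction, there is a sign matrix $\boldsymbol D$ with

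$$\boldsymbol A+t\,\vec u\vec u^{\,T}=\boldsymbol D\,(\boldsymbol B+t\,\vec v\vec v^{\,T})\,\boldsymbol D. \tag{3.1}$$

Put $\vec w=\boldsymbol D\vec v$. The entries of $\boldsymbol D$ are constants, so comparing coefficients in (3.1) gives

$$\boldsymbol A=\boldsymbol D\boldsymbol B\boldsymbol D,\qquad \vec u\vec u^{\,T}=\vec w\vec w^{\,T}. \tag{3.2}$$

The second equation forces $\vec u=\varepsilon\vec w$ with $\varepsilon=\pm1$. (This is clear if $\vec w=\vec 0$. If $w_k\ne0$, then $u_k^2=w_k^2$ gives $u_k=\varepsilon w_k$, and $u_iu_k=w_iw_k$ gives $u_i=\varepsilon w_i$ for all $i$.) Therefore

$$\boldsymbol H=\operatorname{diag}(\boldsymbol D,\varepsilon)\,\boldsymbol K\,\operatorname{diag}(\boldsymbol D,\varepsilon).\qquad\square$$

Taking $\mathbb F=\mathbb R$ gives Theorem 4.2.14 of Rising [2013] in full. We add two comments on the proof.

First, for real matrices the indeterminate can be replaced by the pigeonhole principle. For each real number $t$, induction gives a sign matrix satisfying (3.1). There are finitely many sign matrices, so one of them serves for two values of $t$. Both sides of (3.1) are affine in $t$, and (3.2) follows.

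Second, the folded matrix has a probabilistic meaning. Suppose that $\boldsymbol H$ is the kernel of a determinantal point process $Y$ and that $0<a<1$. By Lemma 3.1, the values $t=-1/a$ and $t=1/(1-a)$ give the kernels of $Y\cap[n-1]$ conditioned on $n\in Y$ and on $n\notin Y$, respectively. We have applied induction to the whole line through these two familiar kernels.

The version for infinite ground sets in Stevens [2021, Theorem 1.5] follows by compactness.

**Corollary 3.3.** *Let $\mathcal X$ be a set, and let $H,K:\mathcal X^2\to\mathbb F$ be symmetric functions with the same finite principal minors. Then there is a function $g:\mathcal X\to\{\pm1\}$ such that $H(x,y)=g(x)g(y)K(x,y)$ for all $x,y$.*

*Proof.* For finite $\alpha\subseteq\mathcal X$, let $E_\alpha$ be the set of $g$ for which the equation holds on $\alpha\times\alpha$. This set is closed in the compact product space $\{\pm1\}^{\mathcal X}$, and it is nonempty by Theorem 3.2. Since $E_{\alpha\cup\beta}\subseteq E_\alpha\cap E_\beta$, these sets have the finite intersection property, and hence a common element. □

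### 3.3 Canonicalization

From now on our matrices are real and symmetric. Let $G(\boldsymbol H)$ be the graph on $[n]$ in which distinct $i$ and $j$ are adjacent when $h_{ij}\neq0$, and suppose that it has $m$ edges and $c$ connected components. A *spanning forest* consists of a spanning tree of each component.

The graph played no part in Theorem 3.2, but it is convenient for choosing one matrix from each equivalence class. The next statement recovers Corollary 4.2.15 and Theorem 4.2.18 of Rising [2013].

**Corollary 3.4.** *Exactly $2^{n-c}$ symmetric matrices are determinantally equivalent to $\boldsymbol H$. Given a spanning forest $T$ of $G(\boldsymbol H)$, exactly one of them has positive entries on all edges of $T$. We denote it by $\boldsymbol H^{(T)}$.*

*Proof.* By Theorem 3.2, the matrices in question are the $\boldsymbol D\boldsymbol H\boldsymbol D$, with entries $d_{ii}d_{jj}h_{ij}$. Two sign matrices give the same result exactly when the diagonal of their product is constant on each component. This gives the count. Positivity on $T$ means that $d_{ii}d_{jj}=\operatorname{sgn}(h_{ij})$ on each edge of $T$. These equations have a unique solution once one sign is chosen in each tree, and those choices do not affect $\boldsymbol D\boldsymbol H\boldsymbol D$. □

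## 4 Reconstructing a Symmetric Matrix from Its Principal Minors

Rising [2013, Theorem 4.3.3] also computes $\boldsymbol H^{(T)}$ from an oracle for the principal minors of $\boldsymbol H$. We include a short version for completeness; nothing above depends on it. The plan of fixing signs on a spanning forest and reading the others from chordless cycles is taken from Rising [2013] and Rising et al. [2015]. Urschel et al. [2017] give a related method based on cycle bases. We order the edges so that no cycle ever has to be split along a chord.

**Algorithm 1.** *Compute $\boldsymbol H^{(T)}$ from a principal minor oracle.*

1. Form the matrix $\boldsymbol M$ with $m_{ii}=\det(\boldsymbol H_{\{i\}})$ and, for $i\ne j$,
$$m_{ij}=\sqrt{m_{ii}m_{jj}-\det(\boldsymbol H_{\{i,j\}})}=|h_{ij}|.$$
2. Choose a spanning forest $T$ of $G(\boldsymbol M)=G(\boldsymbol H)$ by any fixed rule, and mark its edges.
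3. While some edge is unmarked:
   - Choose an unmarked edge $\{i,j\}$ whose endpoints are closest in the graph of marked edges.
   - Let $\alpha$ be the vertex set of a shortest marked path from $i$ to $j$.
   - If $\det(\boldsymbol M_\alpha)\ne\det(\boldsymbol H_\alpha)$, negate $m_{ij}$ and $m_{ji}$.
   - Mark $\{i,j\}$.
4. Return $\boldsymbol M$.

**Theorem 4.1.** *Algorithm 1 returns $\boldsymbol H^{(T)}$. It makes at most $n^2$ oracle queries, and polynomially many arithmetic operations, comparisons and square roots.*

*Proof.* The matrices $\boldsymbol M$ and $\boldsymbol H^{(T)}$ can differ only in the signs of off-diagonal entries. We show that they always agree on the marked edges. This holds after step 2.

Consider a pass through step 3. The path exists because $T$ is marked, and it has at least three vertices because $\{i,j\}$ is unmarked. No edge other than $\{i,j\}$ joins two nonconsecutive vertices of the path: a marked one would shorten the path, and an unmarked one would have closer endpoints than $\{i,j\}$. So the subgraph induced by $\alpha$ is a cycle whose only unmarked edge is $\{i,j\}$.

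Negating $m_{ij}$ and $m_{ji}$ affects only those terms of the permutation expansion of $\det(\boldsymbol M_\alpha)$ that contain exactly one of these two entries. For a nonzero term of this kind, the permutation has a cycle of length at least three through $i$ and $j$, which must be the whole induced cycle. There are two such terms, one for each direction, and they are equal and nonzero. The two choices of sign therefore give different determinants.

The correct choice turns $\boldsymbol M_\alpha$ into $\boldsymbol H^{(T)}_\alpha$, whose determinant is $\det(\boldsymbol H_\alpha)$. Hence the algorithm selects it.

There are $m-n+c$ passes, each using shortest path computations, one determinant and one query. The total number of queries is $n+\binom n2+(m-n+c)\le n^2$. □

The algorithm consults only the minors of order at most two and minors indexed by chordless cycles. If symmetric matrices $\boldsymbol H$ and $\boldsymbol K$ agree on these, it runs identically on both, and so $\boldsymbol H\overset{D}{\sim}\boldsymbol K$. This is the weakening of the hypothesis noted by Rising [2013] after Theorem 4.2.14, following Engel and Schneider [1980].

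## 5 Open Problems and Future Work

We end with two questions suggested by the proof.

- For Hermitian or nonsymmetric matrices, a diagonal similarity between the folded matrices may depend on $t$, so coefficients cannot be compared as in (3.2). Can an analysis of this dependence shorten the classification of Chatterjee et al. [2024]?
- The pigeonhole form of the proof uses only finitely many values of $t$. Can they be chosen to give useful error bounds when the principal minors are known only approximately?

## Bibliography

A. Al Ahmadieh. The Fiber of the Principal Minor Map. arXiv:2309.00806, 2023.

A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj. Characterizing and Testing Principal Minor Equivalence of Matrices. arXiv:2410.01961, 2024.

G. M. Engel and H. Schneider. Matrices Diagonally Similar to a Symmetric Matrix. *Linear Algebra and its Applications*, 29:131–138, 1980.

D. J. Hartfiel and R. Loewy. On Matrices Having Equal Corresponding Principal Minors. *Linear Algebra and its Applications*, 58:147–167, 1984.

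O. Holtz and B. Sturmfels. Hyperdeterminantal Relations among Symmetric Principal Minors. *Journal of Algebra*, 316:634–648, 2007. arXiv:math/0604374.

A. Kulesza. *Learning with Determinantal Point Processes*. PhD thesis, University of Pennsylvania, 2012.

J. K. Rising. *Advances in the Theory of Determinantal Point Processes*. PhD thesis, University of Pennsylvania, 2013.

J. Rising, A. Kulesza, and B. Taskar. An Efficient Algorithm for the Symmetric Principal Minor Assignment Problem. *Linear Algebra and its Applications*, 473:126–144, 2015.

M. Stevens. Equivalent Symmetric Kernels of Determinantal Point Processes. *Random Matrices: Theory and Applications*, 10(3):2150027, 2021. arXiv:1905.08162.

J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning Determinantal Point Processes with Moments and Cycles. In *Proceedings of the 34th International Conference on Machine Learning*, 2017. arXiv:1703.00539.
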